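# Meeting Expectations: Optimal Approximations for Clustering Uncertain Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the locations of data items are known only as probability distributions, the k-center problem asks for a clustering of minimum expected radius. Guha and Munagala gave the first constant factor approximations that use only k centers. The constants have since improved, but the best achievable factor has remained unknown.

In this paper we determine that factor for the assigned version, in which each item is committed to a center before its location is revealed. For independent items we give a deterministic $(2+\epsilon)$-approximation, which matches the hardness of k-center without uncertainty. For arbitrarily correlated items the answer is exactly 4: clustering a single sample achieves this factor, and any smaller constant is NP-hard. We also show that the unassigned version is NP-hard to approximate within some constant strictly larger than 2, even for independent items.

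The main algorithmic idea is to measure truncated distances to proxies of the centers, and to use a sampled realization to gather the proxies into k groups. The resulting sum problem can be rounded with no loss.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Non-numerical Algorithms and Problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Sensor readings, extracted records and positions of moving objects are often stored as distributions. A system that partitions such data must usually do so before the true values are known. Cormode and McGregor [5] formulated this task for the standard clustering objectives. For sums, such as k-median, linearity of expectation removes most of the difficulty. For k-center the objective is an expected maximum, and many individually unlikely events can together determine its value.

Guha and Munagala [10] gave constant factor approximations for independent distributions. They treated both the *assigned* version, where the partition is fixed in advance, and the *unassigned* version, where each realized point goes to its nearest center. Their method truncates the distances and solves a k-median problem on what remains. They left open how to handle correlations, and how to obtain guarantees that hold with high probability.

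The basic question behind this line of work is how much the uncertainty costs. Without it, the optimal factor for k-center is 2 [9, 13]. Is the gap between 2 and the known constants caused by the problem or by our methods? We show that the answer depends on the model.

**Our Results:** Our main result is a deterministic $(2+\epsilon)$-approximation for the assigned version with independent nodes (Section 3). It uses k centers and runs in time polynomial in the input size and $1/\epsilon$. No factor below 2 is possible unless P = NP. The guarantee extends to mixtures of a constant number of product distributions. If the objective is a quantile of the radius, we obtain the factor 2 with no loss in the success probability.

For arbitrary correlations, the optimal factor for the assigned version is exactly 4 (Section 4). The algorithm is farthest-first traversal on one sample. The main work is the matching hardness result, which holds even if each node is independent of all but a constant number of the others.

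These results are for nodes that always appear, which is the setting analyzed in [1, 2] and in Section 4 of [10]. The factor 2 requires this assumption. If independent nodes may be absent, then approximation within $2+c$ is NP-hard for an absolute constant $c>0$. The same holds for the unassigned version, even if all nodes appear (Section 5).

Finally, suppose that $C$ nodes may be observed before clustering. For the assigned version we give a 6-approximation with $C$ observations and $k$ centers (Section 7). The algorithm in [10] needs $O(C)$ observations and $2k$ centers.

Our main algorithm keeps the truncation of [10] but does not solve a k-median problem. Each node chooses a *proxy* for its center. There may be many distinct proxies, provided that they lie in k small balls around sampled locations. We find such proxies with no loss in truncated cost, and then move them to the centers of their balls. The radius of the balls is a low quantile of the optimal radius, and the truncation level is its median. The two steps therefore charge their losses to different ranges of the optimal radius, and together they lose only a factor $2+\epsilon$.

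**Previous Results.** The k-center algorithms of [5] use more than k centers. The analysis in [10], which draws on Kleinberg, Rabani and Tardos [15], gives the factor $45+\epsilon$. For the assigned version in general metrics, Alipour and Jafari [2] obtained 10. Alipour [1] obtained 6, and 4 in time exponential in k. The 6 becomes 5 when the best center for a single node can be computed exactly, as it can in our setting. That argument does not use independence, so a constant factor for the correlated assigned version is implicit in it.

For the unassigned version, Deng [6] improved the truncated k-median subroutine. Approximation schemes are known in Euclidean space for fixed k [8, 14], and the scheme in [8] is initialized by farthest-first traversal on samples. With correlated scenarios, the unassigned version is as hard as densest subgraph [3]. We know of no earlier lower bound above 2 for independent nodes, or for the assigned version with nodes that always appear.

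## 2. PROBLEM STATEMENTS

Let $(\mathcal P,d)$ be a finite metric space, any point of which may be a center. Let $V$ be a set of $n$ nodes. A *realization* is a map $\sigma:V\to\mathcal P$. Unless stated otherwise, the locations $\sigma(i)$ are independent and their distributions are given explicitly. All input numbers are rational. We write $\mathrm{Dist}=\{d(u,v):u,v\in\mathcal P\}$ and $x^+=\max(x,0)$.

**Assigned Version:** A *clustering* is a map $\pi:V\to\mathcal P$ that takes at most $k$ values, called its centers. Its radius and cost are
$$R_\pi(\sigma)=\max_{i\in V}d(\sigma(i),\pi(i)),\qquad \mathrm{cost}(\pi)=\mathbf E_\sigma[R_\pi(\sigma)].$$
We seek a clustering of minimum cost.

**Unassigned Version:** We seek a set $S$ of at most $k$ points minimizing $\mathbf E_\sigma[\max_i d(\sigma(i),S)]$.

In either version $OPT$ denotes the optimal value. Only in Section 5 do we allow a node to be absent, in which case it is left out of the maximum.

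## 3. ASSIGNED VERSION

The algorithm appears in Figure 1. We first bound the cost of a clustering in terms of proxies. We then show how to find proxies, and finally compare the bound with $OPT$.

### 3.1 Truncated Lengths

DEFINITION 1 ([10]). *For $T\ge0$, $i\in V$ and $u\in\mathcal P$, let $\rho_T(i,u)=\mathbf E_\sigma[(d(\sigma(i),u)-T)^+]$.*

LEMMA 3.1. *Let $\pi$ be a clustering, and let $\tau:V\to\mathcal P$ satisfy $d(\tau(i),\pi(i))\le r$ for all $i$. For every $T\ge0$,*
$$\mathrm{cost}(\pi)\le r+T+\sum_{i}\rho_T(i,\tau(i)).$$

PROOF. In every realization,
$$R_\pi(\sigma)\le r+\max_i d(\sigma(i),\tau(i))\le r+T+\sum_i\big(d(\sigma(i),\tau(i))-T\big)^+ .$$
Take expectations. □

### 3.2 The Proxy Problem

DEFINITION 2. *An instance of **Proxy** gives, for each node $i$, a nonempty set $F_i\subseteq\mathcal P$ and a cost $a(i,u)$ for each $u\in F_i$. A solution is a set $L$ of at most $k$ nodes, together with a map $\tau$ such that*
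$$\tau(i)\in F_i\cap\bigcup_{l\in L}F_l\quad\text{for all } i\in V.$$
*Its cost is $\sum_i a(i,\tau(i))$.*

The costs are arbitrary, and need not satisfy any form of the triangle inequality.

THEOREM 3.2. *There is a polynomial time algorithm that either returns a solution of **Proxy** or fails, with the following guarantee. If a clustering $\pi$ has $\pi(i)\in F_i$ for all $i$, then the algorithm returns a solution of cost at most $\sum_i a(i,\pi(i))$.*

We express the costs as penalties for missing certain sets. We then apply the filtering used for k-center with outliers by Chakrabarty, Goyal and Krishnaswamy [4] and by Harris *et al.* [12].

PROOF. Let $a_{i1}<\dots<a_{im_i}$ be the distinct costs of node $i$. Define the *level sets*
$$G_{is}=\{u\in F_i: a(i,u)\le a_{is}\},\qquad 1\le s\le m_i.$$
We say that $i$ *owns* these sets, and we treat sets with different indices as different objects. The set $G_{is}$ has penalty $a_{i,s+1}-a_{is}$ if $s<m_i$. The last set $G_{im_i}=F_i$ has penalty 0 and is called *mandatory*. Write $p_G$ for the penalty of $G$. If $W\subseteq\mathcal P$ meets every $F_i$, then telescoping gives
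$$\sum_i\min_{u\in W\cap F_i}a(i,u)=\sum_i a_{i1}+\sum_{G:\,G\cap W=\emptyset}p_G. \tag{1}$$

Solve the following linear program, and fail if it is infeasible:
$$\begin{aligned}
\text{minimize }\ &\sum_G p_G(1-z_G)\\
\text{subject to }\ &\sum_{u\in\mathcal P}y_u\le k,\qquad y\ge0,\\
&0\le z_G\le1,\quad z_G\le\sum_{u\in G}y_u\quad\text{for all }G,\\
&z_G=1\quad\text{for mandatory }G.
\end{aligned}$$
Let $\Lambda$ be its value. The centers of $\pi$ give a feasible integral solution, so (1) implies
$$\sum_i a_{i1}+\Lambda\le\sum_i a(i,\pi(i)).$$

Scan the level sets in non-increasing order of $z_G$. A set that is disjoint from all earlier leaders becomes a *leader* and is attached to itself. Any other set is attached to an earlier leader that it meets. Thus each set $G$ meets its leader $H$, and $z_H\ge z_G$. Since the leaders are disjoint, $\sum_H z_H\le k$. Let the weight $w_H$ be the total penalty of the sets attached to $H$.

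Select all leaders with $z_H=1$, and let $k_1\le k$ be their number. Among the other leaders select the $k-k_1$ heaviest, or all of them if there are fewer. The $z$-values of these other leaders lie in $[0,1]$ and sum to at most $k-k_1$. The weight selected among them is therefore at least their sum of $w_Hz_H$. Hence
$$\sum_{H\text{ not selected}}w_H\ \le\ \sum_H w_H(1-z_H)\ \le\ \sum_G p_G(1-z_G)=\Lambda .$$

Let $W$ be the union of the selected leaders and let $L$ be the set of their owners. Then $|L|\le k$ and $W\subseteq\bigcup_{l\in L}F_l$. The leader of a mandatory set has $z$-value 1, so $W$ meets every $F_i$. Let $\tau(i)$ be the cheapest point of $W\cap F_i$. A level set can miss $W$ only if its leader is not selected. By (1), the cost of $\tau$ is at most $\sum_i a_{i1}+\Lambda$. □

### 3.3 Bounding OPT using Two Quantiles

The next lemma pays for all three terms of Lemma 3.1 together.

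LEMMA 3.3. *Let $Y_1,\dots,Y_n$ be independent, nonnegative and finitely supported, and let $R=\max_iY_i$. Fix $0<\epsilon\le1/2$. Let $r$ and $T$ be the least numbers with $\Pr[R\le r]\ge\epsilon$ and $\Pr[R\le T]\ge1/2$. Then*
$$\text{(a)}\quad T+\sum_i\mathbf E[(Y_i-T)^+]\le2\,\mathbf E[R],$$
$$\text{(b)}\quad r+T+\sum_i\mathbf E[(Y_i-T)^+]\le\frac{2}{1-\epsilon}\,\mathbf E[R].$$

PROOF. Let $g(t)=\Pr[R\le t]=\prod_i\Pr[Y_i\le t]$, so that $\mathbf E[R]=\int_0^\infty(1-g(t))\,dt$. For $t\ge T$ we have $g(t)\ge1/2$, and so
$$\sum_i\Pr[Y_i>t]\le-\ln g(t)\le\frac{1-g(t)}{g(t)}\le2(1-g(t)).$$
For $t<T$ we have $1\le2(1-g(t))$. Integrating these two bounds gives (a).

Since $r\le T$, the left side of (b) equals
$$\int_0^r2\,dt+\int_r^T1\,dt+\int_T^\infty\sum_i\Pr[Y_i>t]\,dt.$$
For $t<r$ we have $1-g(t)>1-\epsilon$. Each of the three integrands is therefore at most $2(1-g(t))/(1-\epsilon)$ on its range. □

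Apply this lemma to an optimal clustering. With probability at least $\epsilon$, a random realization puts every node within distance $r$ of its optimal center. So $O(1/\epsilon)$ samples are likely to include such a realization. We can also find one deterministically.

LEMMA 3.4. *For $0<\epsilon\le1$, in time polynomial in the input size and $1/\epsilon$, we can compute a list $\mathcal H$ of maps $V\to\mathcal P$ with the following property. Whenever a clustering $\pi$ and a number $r$ satisfy $\Pr[R_\pi(\sigma)\le r]\ge\epsilon$, some $h\in\mathcal H$ has $R_\pi(h)\le r$.*

PROOF. Linial, Luby, Saks and Zuckerman [16] construct, in deterministic time polynomial in $mn/\delta$, a subset of $[m]^n$ that meets every product set $A_1\times\dots\times A_n$ of density at least $\delta$. Take $m=\lceil2n|\mathcal P|/\epsilon\rceil$ and $\delta=\epsilon/2$.

Choose maps $\phi_i:[m]\to\mathcal P$ under which each point $u$ has at least $\lfloor m\Pr[\sigma(i)=u]\rfloor$ preimages. Let $\mathcal H$ be the image of the hitting set under $(\phi_1,\dots,\phi_n)$.

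The set $A_i=\{j: d(\phi_i(j),\pi(i))\le r\}$ has density at least $\Pr[d(\sigma(i),\pi(i))\le r]-|\mathcal P|/m$. The product of these sets has density at least $\epsilon-n|\mathcal P|/m\ge\delta$, so the hitting set meets it. □

### 3.4 Probabilistic k-center Algorithm

> **Algorithm for the Assigned Version** (parameter $0<\epsilon\le 1/2$)
>
> 1. Compute the list $\mathcal H$ of Lemma 3.4.
> 2. For each $h\in\mathcal H$ and each pair $r,T\in\mathrm{Dist}$:
>    - Apply Theorem 3.2 with $F_i=\{u:d(h(i),u)\le r\}$ and $a=\rho_T$.
>    - If it returns $(L,\tau)$, set $\pi(i)=h(l)$, where $l\in L$ is any node with $\tau(i)\in F_l$. Give $\pi$ the score $r+T+\sum_i\rho_T(i,\tau(i))$.
> 3. **Output** the clustering with the lowest score.

**Figure 1: The algorithm for independent nodes.**

THEOREM 3.5. *The algorithm in Figure 1 is deterministic, runs in time polynomial in the input size and $1/\epsilon$, and returns a clustering of cost at most $\frac{2}{1-\epsilon}OPT$. Approximation within any constant below 2 is NP-hard.*

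PROOF. The running time follows from Theorem 3.2 and Lemma 3.4. Every map $\pi$ built in Step 2 takes at most $k$ values and has $d(\tau(i),\pi(i))\le r$ for all $i$. By Lemma 3.1, its cost is at most its score.

Let $\pi^*$ be optimal, and take $r,T$ from Lemma 3.3 with $Y_i=d(\sigma(i),\pi^*(i))$. Both belong to $\mathrm{Dist}$. By Lemma 3.4, some $h\in\mathcal H$ has $R_{\pi^*}(h)\le r$. In the iteration $(h,r,T)$ we thus have $\pi^*(i)\in F_i$ for all $i$. By Theorem 3.2 and Lemma 3.3(b), this iteration produces a score of at most
$$r+T+\sum_i\rho_T(i,\pi^*(i))\le\frac2{1-\epsilon}OPT.$$
The lower bound already holds for deterministic nodes [13]. □

### 3.5 Mixtures and High Probability Guarantees

Because Theorem 3.2 accepts arbitrary costs, the method has two further uses. The first is for nodes that are independent conditioned on a hidden variable with few values.

COROLLARY 3.6. *For fixed $m$, the guarantee of Theorem 3.5 can be achieved in polynomial time when $\sigma$ is drawn from a given mixture of $m$ product distributions.*

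PROOF. Let $\lambda_j$ be the weight of component $j$, and let $\rho^j$ denote truncated lengths under that component. Let $\mathcal H$ be the union of the $m$ lists. Enumerate $h\in\mathcal H$ and $r,T_1,\dots,T_m\in\mathrm{Dist}$, and use the costs $a=\sum_j\lambda_j\rho^j_{T_j}$. The score is $r+\sum_j\lambda_jT_j+\sum_ia(i,\tau(i))$. It bounds the cost, by Lemma 3.1 applied to each component.

Let $r_j,T_j$ be the quantiles of Lemma 3.3 for $\pi^*$ under component $j$, and let $r=\min_jr_j$. Some $h\in\mathcal H$ has $R_{\pi^*}(h)\le r$. The score of the corresponding iteration is at most
$$\sum_j\lambda_j\Big(r_j+T_j+\sum_i\rho^j_{T_j}(i,\pi^*(i))\Big)\le\frac2{1-\epsilon}OPT.\qquad\square$$

THEOREM 3.7. *Let the nodes be independent and let $\alpha\in(0,1]$ be rational. Let $r^*$ be the least $r$ for which some clustering has radius at most $r$ with probability at least $\alpha$. In time polynomial in the input size and $1/\alpha$, we can find a clustering $\pi$ with $\Pr[R_\pi(\sigma)\le2r^*]\ge\alpha$.*

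PROOF. Compute $\mathcal H$ with $\epsilon=\alpha$. For each $h\in\mathcal H$ and $r\in\mathrm{Dist}$, let $q(i,u)=\Pr[d(\sigma(i),u)\le r]$. Apply Theorem 3.2 with
$$F_i=\{u:d(h(i),u)\le r,\ q(i,u)>0\},\qquad a(i,u)=-\ln q(i,u),$$
skipping the pair if some $F_i$ is empty. Form $\pi$ as in Figure 1. Output the clustering whose radius has the smallest $\alpha$-quantile, a quantity that can be computed exactly.

Let $\pi^*$ attain $r^*$. For $r=r^*$ and some $h$, we have $\pi^*(i)\in F_i$ for all $i$, and $\sum_ia(i,\pi^*(i))\le-\ln\alpha$. The proxies then satisfy $\prod_iq(i,\tau(i))\ge\alpha$. So with probability at least $\alpha$, every node is within $r^*$ of its proxy, and hence within $2r^*$ of its center.

It remains to handle the logarithms. Let $Q$ be the product of the denominators of $\alpha$ and of all input probabilities. Compute each cost to within $1/(4nQ)$, which takes polynomially many bits. Then $\prod_iq(i,\tau(i))\ge\alpha e^{-1/(2Q)}>\alpha-1/Q$. Both this product and $\alpha$ are multiples of $1/Q$, so the product is still at least $\alpha$. □

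## 4. CORRELATED DISTRIBUTIONS

In this section we consider the assigned version when $\sigma$ has an arbitrary joint distribution.

### 4.1 Clustering a Single Sample

Given $h:V\to\mathcal P$, the farthest-first traversal of Gonzalez [9] finds, in $O(nk)$ time, a clustering $\pi_h$ with $R_{\pi_h}(h)\le2\min_\pi R_\pi(h)$.

THEOREM 4.1. *If $h$ is a sample from the input distribution, then $\mathbf E_h[\mathrm{cost}(\pi_h)]\le4\,OPT$. If the distribution is an explicit list of scenarios, trying each one as $h$ gives a deterministic 4-approximation.*

PROOF. Let $\pi^*$ be optimal. The triangle inequality along $\sigma(i),\pi^*(i),h(i),\pi_h(i)$ gives $R_{\pi_h}(\sigma)\le R_{\pi^*}(\sigma)+3R_{\pi^*}(h)$. Take expectations over $\sigma$ and $h$. □

We now show that full knowledge of the distribution does not improve this factor in polynomial time.

### 4.2 The Hard Instances

A *cover* of a hypergraph $H=(U,E)$ is a set of vertices that meets every edge. Let $\mathrm{vc}(H)$ be the minimum size of a cover. The *incidence graph* of $H$ joins each $e\in E$ to the vertices that it contains. We prove the following in Section 6.

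THEOREM 4.2. *For every integer $K\ge1$ there are an integer $\Delta$ and a polynomial time map from SAT formulas to pairs $(H,k)$ with these properties:*

1. *The edges of $H=(U,E)$ are nonempty, all edge sizes and degrees are at most $\Delta$, and $|U|\le\Delta k$.*
2. *The incidence graph has no cycle of length 4 or 6.*
3. *If the formula is satisfiable then $\mathrm{vc}(H)\le k$. Otherwise $\mathrm{vc}(H)>Kk$.*

Fix $\epsilon$ with $1/\epsilon$ an integer, and take $(H,k)$ for $K=1+1/\epsilon^2$.

DEFINITION 3. *The points are the vertices in $U$ and the pairs $(e,Y)$ with $e\in E$ and $Y\subseteq e$. Join $(e,Y)$ to each vertex of $e\setminus Y$ by a link of length 1. Let $d$ be the shortest path distance, capped at 4. The nodes are the edges of $H$. Given a random set $Z\subseteq U$, node $e$ is located at $(e,e\cap Z)$. There are $k$ centers.*

All we need from $Z$ is that every $B\subseteq U$ satisfies
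$$1-\exp(-\epsilon|B|/k)\le\Pr[Z\cap B\ne\emptyset]\le\epsilon|B|/k. \tag{2}$$
Each of the following distributions has this property.

- *Coins.* Put each vertex in $Z$ independently with probability $\epsilon/k$. Each node then depends on at most $\Delta$ coins, and each coin affects at most $\Delta$ nodes.
- *Scenarios.* Pad $U$ with dummy elements to size $\Delta k/\epsilon$. Draw $\Delta$ elements uniformly and independently, and let $Z$ consist of the real vertices drawn. There are polynomially many outcomes.

### 4.3 Bounds on OPT

LEMMA 4.3. *If $\mathrm{vc}(H)\le k$, then $OPT\le1+3\epsilon$.*

PROOF. Let $C$ be a cover of size at most $k$, and assign each node $e$ to a vertex of $e\cap C$. The radius is 1 if $Z$ misses $C$, and it is always at most 4. Apply (2). □

LEMMA 4.4. *From any clustering $\pi$ we can compute a set $B\subseteq U$ and a cover of size at most $|B|+k$, such that the radius of $\pi$ is 4 whenever $Z$ meets $B$.*

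PROOF. Call $e$ *direct* if $\pi(e)$ is a vertex of $e$ or a point of the form $(e,Y)$. The direct edges can be covered using one vertex per center.

Suppose that $e$ is not direct, and let $c=\pi(e)$. We claim that at most one vertex of $e$ is within distance 2 of $c$. The links form a bipartite graph, and there are two cases.

- Suppose $c=(e',Y')$ with $e'\ne e$. Any such vertex is adjacent to $c$, so it lies in $e\cap e'$. Two of them would give a 4-cycle in the incidence graph.
- Suppose $c\in U\setminus e$. Any such vertex $v$ shares an edge $e_v\ne e$ with $c$. Two of them, $v$ and $v'$, would give a 4-cycle if $e_v=e_{v'}$. Otherwise they would give the 6-cycle $c,e_v,v,e,v',e_{v'}$.

Let $v(e)$ be this vertex if it exists, and any vertex of $e$ otherwise. A path of length at most 3 from $c$ to $(e,Y)$ must pass through a vertex of $e\setminus Y$ within distance 2 of $c$. Hence $d(c,(e,Y))=4$ whenever $v(e)\in Y$.

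Let $B=\{v(e):e\text{ is not direct}\}$. This set covers the edges that are not direct. If $Z$ meets $B$, then some node is at distance 4 from its center. □

THEOREM 4.5. *For every $\eta>0$, the correlated assigned version is NP-hard to approximate within $4-\eta$. This holds for explicit lists of scenarios. It also holds when each node is determined by a bounded number of independent coins and each coin affects a bounded number of nodes, with bounds depending only on $\eta$.*

PROOF. If the formula is satisfiable, then $OPT\le1+3\epsilon$ by Lemma 4.3. Conversely, take any clustering and its set $B$ from Lemma 4.4. If $|B|\ge(K-1)k$, then by (2) its cost is at least $4(1-e^{-1/\epsilon})\ge4-4\epsilon$. A clustering of smaller cost therefore yields a cover of size at most $Kk$, which shows that the formula is satisfiable. Choose $\epsilon$ so that $(4-4\epsilon)/(1+3\epsilon)>4-\eta$. □

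## 5. UNASSIGNED VERSION

We return to independent nodes and show that the factor 2 cannot be achieved in the unassigned version. The construction has two parts. The first is deterministic, and has radius 1 or at least 2 according to whether a formula is satisfiable. The second consists of rare nodes. Their expected excess over that radius differs between the two cases by a factor greater than 2.

### 5.1 The Construction

Apply Theorem 4.2 with $K=18$ to obtain $H=(U,E)$ and $\Delta$. Define the constants
$$M=4\Delta,\qquad b=\frac1{14M\Delta^2},\qquad a=\frac b{14M\Delta}.$$
Apply the theorem again to the same formula, with $K=M\Delta+2$, to obtain $H_0$. By taking disjoint copies of each hypergraph, we may assume that both have the same parameter $k$. Note that $|U|\le\Delta k$ and $|E|\le\Delta^2k$.

We build a bipartite graph of *sites* and *clients*. It contains the incidence graph of $H_0$, with links of length 1. The vertices of $H_0$ are sites, and its edges are clients that we call *anchors*.

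For $v\in U$ and $j\in[M]$ there are further sites $s_v$, $v_j^+$ and $v_j^-$. The remaining clients are called *rare*. They are listed below, where $j\in[M]$, $v\in U$ and $e\in E$.

| Client | Linked sites, with lengths | Weight $w$ |
|---|---|---|
| $x_{jv}$ | $v_j^-$ at $1$, and $s_v$ at $1+a$ | $1$ |
| $y_{jv}$ | $v_j^+$ and $v_j^-$, each at $1+a$ | $1/\Delta$ |
| $z_{je}$ | $v_j^+$ for all $v\in e$, each at $1+b$ | $a/(b\Delta^2)$ |

The points are all the sites and clients, and $d$ is the shortest path distance capped at 3. The number of centers is $k'=M|U|+2k$.

Each anchor holds a deterministic node. Each rare client $u$ holds a node that is present independently with probability $\beta w(u)$, where $\beta=1/(6M\Delta k)$. The total weight is at most $3M\Delta k$, so these probabilities sum to at most $1/2$. Every node has only one possible location, so the assigned and unassigned optima coincide.

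Let $\gamma=\beta Mka=a/(6\Delta)$. This is an absolute constant.

### 5.2 Bounds on OPT

LEMMA 5.1. *If the formula is satisfiable, then $OPT\le1+3\gamma$.*

PROOF. Let $C$ and $C_0$ be covers of $H$ and $H_0$ of size at most $k$. Open $C_0$. For $v\in C$, open $s_v$ and every $v_j^+$. For $v\notin C$, open every $v_j^-$. The resulting set $S$ has at most $k'$ points, and every anchor is within distance 1 of it. For the rare clients,
$$\sum_u w(u)(d(u,S)-1)^+\le M\Big(|C|a+\frac{|U|a}{\Delta}+\frac{|E|a}{\Delta^2}\Big)\le3Mka .$$
The expected radius is at most 1 plus $\beta$ times this sum. □

LEMMA 5.2. *If the formula is unsatisfiable, then $OPT\ge2+7\gamma$.*

PROOF. Let $|S|\le k'$. A point at distance less than 2 from an anchor is the anchor itself or one of its vertices. Since $\mathrm{vc}(H_0)>(M\Delta+2)k\ge k'$, some anchor is at distance at least 2 from $S$.

Let $X=\sum_uw(u)(d(u,S)-2)^+$, summed over the rare clients. With probability at least $\beta w(u)/2$, the node at $u$ is the only rare node present. These events are disjoint, so the expected radius is at least $2+\beta X/2$. It therefore suffices to prove $X>14Mka$. Suppose that $X\le14Mka$.

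Call $\{v_j^+,v_j^-,x_{jv},y_{jv}\}$ the *cell* $(j,v)$. Any path with three links has length at least 3. Inspecting the paths with at most two links gives three facts.

- (i) The points at distance less than $2+a$ from $x_{jv}$ are $x_{jv}$, $v_j^-$ and $s_v$.
- (ii) The points at distance less than $2+b$ from $y_{jv}$ lie in the cell $(j,v)$.
- (iii) A point at distance less than 3 from $z_{je}$ is $v_j^+$ or $y_{jv}$ for some $v\in e$, or is $z_{je'}$ for some $e'$ that meets $e$.

By (ii), each cell without a center contributes at least $b/\Delta$ to $X$. There are thus at most $14Mka\Delta/b=k$ such cells. Mark one center in each of the other cells, and call the unmarked centers of $S$ *spare*. At most $k'-(M|U|-k)=3k$ centers are spare.

Call $z_{je}$ *lost* if $d(z_{je},S)=3$. Each lost client contributes $a/(b\Delta^2)$ to $X$, so at most $14Mkb\Delta^2=k$ clients are lost.

For each $j$, form a set $C_j\subseteq U$ from:

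- all $v$ such that $v_j^+\in S$ or $y_{jv}\in S$;
- all vertices of each $e$ with $z_{je}\in S$;
- one vertex of each $e$ for which $z_{je}$ is lost.

By (iii), $C_j$ covers $H$. Hence $\sum_j|C_j|>18Mk$.

Let $B_j$ be the set of $v$ for which the cell $(j,v)$ contains exactly one center, and that center is $v_j^+$ or $y_{jv}$. Every element of $C_j\setminus B_j$ can be charged to a spare center or to a lost client. A spare center receives at most $\Delta$ charges, and a lost client at most one. Thus
$$\sum_j|C_j\setminus B_j|\le3k\Delta+k\le Mk,$$
and so $\sum_j|B_j|>17Mk$.

Every center of the form $s_v$ is spare, so there are at most $3k$ of them. Hence more than $14Mk$ pairs $(j,v)$ have $v\in B_j$ and $s_v\notin S$. By (i), each such pair has $d(x_{jv},S)\ge2+a$. This gives $X>14Mka$, a contradiction. □

THEOREM 5.3. *There is an absolute constant $c>0$ such that, for independent nodes, the following are NP-hard to approximate within $2+c$:*

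1. *the assigned version in which nodes may be absent;*
2. *the unassigned version, even if all nodes always appear.*

PROOF. By Lemmas 5.1 and 5.2, the gap is $(2+7\gamma)/(1+3\gamma)>2$. This proves the first claim. For the second, place each rare node at a fixed anchor whenever it would have been absent. That anchor already holds a deterministic node, so the unassigned objective is unchanged. □

## 6. SPARSE COVERING INSTANCES

We now prove Theorem 4.2. The first step is the set cover reduction of Lund and Yannakakis [17], with constant parameters. The second removes short cycles by replacing vertices with clouds. Random replacements of this kind are standard (see, for example, [11]). Bounded degree allows us to carry ours out deterministically.

We use the following form of the hardness of label cover [7, 18]. For every $\delta>0$ there are an integer $D$, a finite alphabet $\Sigma$, and a polynomial time map from formulas to $D$-regular bipartite graphs with sides $A,B$ and maps $f_{uv}:\Sigma\to\Sigma$ on the edges. A labeling $\ell$ satisfies the edge $uv$, where $u\in A$, if $f_{uv}(\ell(u))=\ell(v)$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$ fraction. (Parallel repetition of 3SAT-5 gives a biregular graph. Replacing each vertex by as many copies as its degree, and each edge by all pairs of copies, makes it regular and preserves the value.)

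**Step 1: A gap of $2K$.** Take $\delta<1/(512K^2)$. The hypergraph $H_1$ has vertex set $(A\cup B)\times\Sigma$. For each graph edge $uv$ and each $J\subseteq\Sigma$, it has the nonempty edge
$$\{(u,s):f_{uv}(s)\in J\}\ \cup\ \{(v,s):s\notin J\}.$$
Its edge sizes and degrees are at most a constant $t$. Let $k_1=|A|+|B|=2|A|$. A satisfying labeling gives a cover of size $k_1$.

Conversely, a cover of size at most $2Kk_1$ gives each graph vertex $v$ a list $J_v$ of labels. Taking $J=J_v$ shows that every graph edge $uv$ has some $s\in J_u$ with $f_{uv}(s)\in J_v$. On each side, at most a quarter of the lists have more than $16K$ labels. So for at least half of the graph edges, both lists have at most $16K$ labels. Choosing labels uniformly from the lists satisfies an expected fraction of at least $1/(512K^2)>\delta$. Hence $\mathrm{vc}(H_1)>2Kk_1$ if the formula is unsatisfiable.

**Step 2: Removing short cycles.** Let $q=8t4^t$ and $N=8t(1+t^2q)^2$. Replace each vertex of $H_1$ by a *cloud* of $N$ vertices. A *lift* of an edge $e$ consists of one vertex from the cloud of each $v\in e$. We build $H$ by processing the edges of $H_1$ in turn. For each $e$ we add a sequence of $qN/8$ lifts such that:

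- (a) each vertex lies in at most $q$ lifts of $e$;
- (b) the incidence graph still has no cycle of length 4 or 6;
- (c) for every family $(W_v)_{v\in e}$, where $W_v$ contains at least half of the cloud of $v$, some lift lies inside $\bigcup_vW_v$.

To see that such a sequence exists, generate it at random, one vertex at a time. Choose each vertex uniformly from its cloud, with two exclusions.

First, exclude the vertices that already lie in $q$ lifts of $e$. There are at most $N/8$ of these in the cloud, and excluding them ensures (a). In particular, all degrees stay at most $tq$.

Second, exclude the vertices within distance 4, in the current incidence graph, of a vertex already chosen for the same lift. There are at most $t(1+t^2q)^2=N/8$ of these, and excluding them ensures (b).

Fix a family $(W_v)$. Whatever the earlier choices, each new vertex falls in the relevant $W_v$ with probability at least $(N/2-N/4)/N=1/4$. The probability that no lift lies inside $\bigcup_vW_v$ is thus at most
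$$(1-4^{-t})^{qN/8}\le\exp(-tN).$$
There are at most $2^{tN}$ families, so (c) holds with positive probability. The number of possible sequences is constant, and we find a good one by exhaustive search. Repeated edges are discarded at the end.

The clouds of a cover of $H_1$ cover $H$. Conversely, given a cover of $H$, take the vertices of $H_1$ from whose clouds it uses more than half. By (c), these cover $H_1$. Therefore
$$\tfrac12N\,\mathrm{vc}(H_1)\le\mathrm{vc}(H)\le N\,\mathrm{vc}(H_1).$$
Theorem 4.2 follows with $k=Nk_1$ and $\Delta=\max(tq,|\Sigma|)$. □

## 7. OBSERVABLE DISTRIBUTIONS

Consider the assigned version with independent nodes, in the observation model of [10]. A policy adaptively observes the locations of at most $C$ nodes and then outputs a clustering. Let $OPT$ now denote the least expected radius of any such policy.

THEOREM 7.1. *There is a randomized polynomial time policy that observes a fixed set of at most $C$ nodes, uses at most $k$ centers, and has expected radius at most $6\,OPT$.*

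PROOF. Let $\sigma'$ be an independent copy of $\sigma$. Choose $T\in\mathrm{Dist}$ and a set $\mathcal M$ of at most $C$ nodes to minimize
$$\Phi(\mathcal M,T)=2T+\sum_{i\notin\mathcal M}\mathbf E\big[(d(\sigma(i),\sigma'(i))-2T)^+\big].$$
For each $T$, the best $\mathcal M$ removes the $C$ largest terms. Observe $\mathcal M$ and sample $\sigma'$. Let $h$ agree with $\sigma$ on $\mathcal M$ and with $\sigma'$ elsewhere. Output the farthest-first clustering $\pi_h$.

The map $h$ has the same distribution as $\sigma$, so
$$\mathbf E[R_{\pi_h}(h)]\le2\,\mathbf E[\min_\pi R_\pi(\sigma)]\le2\,OPT.$$
Moreover, $R_{\pi_h}(\sigma)\le R_{\pi_h}(h)+\max_{i\notin\mathcal M}d(\sigma(i),\sigma'(i))$. The last term has expectation at most $\Phi(\mathcal M,T)$. It remains to show that the minimum of $\Phi$ is at most $4\,OPT$.

Following [10], fix an outcome of the optimal policy's observations whose conditional cost is at most $OPT$. Let $\mathcal M^*$ be the observed set and $\pi^*$ the clustering for that outcome. The unobserved nodes retain their product distribution, so
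$$\mathbf E\Big[\max_{i\notin\mathcal M^*}d(\sigma(i),\pi^*(i))\Big]\le OPT.$$
Take $T^*$ from Lemma 3.3 for these distances, or $T^*=0$ if there are none. The triangle inequality through $\pi^*(i)$ and Lemma 3.3(a) give
$$\Phi(\mathcal M^*,T^*)\le2\Big(T^*+\sum_{i\notin\mathcal M^*}\rho_{T^*}(i,\pi^*(i))\Big)\le4\,OPT.\qquad\square$$

## 8. CONCLUSIONS

We have determined the approximation threshold of assigned probabilistic k-center for nodes that always appear. It is 2 for independent nodes and 4 under arbitrary correlations. The first result combines truncation with a sampled realization, which replaces the k-median subproblem by one that can be rounded without loss. The second shows that, in the worst case, an efficient algorithm gains nothing from knowing more than one sample.

Several questions remain. We have not determined the threshold of the unassigned version. Theorem 5.3 places it strictly above 2, but the margin in our proof is very small. We also do not know the optimal factor when observations are allowed. Finally, Theorem 3.2 makes no assumption on the assignment costs, and it may be useful in other problems that combine a bottleneck constraint with a sum.
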